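# Nonparametric Triangular Models with Heterogeneous Responses to a Weak Binary Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract**

Control function estimators require that the first-stage error be recoverable from the data. This fails when otherwise identical individuals respond differently to the instrument. We study a binary instrument that raises a continuous regressor by an unobserved individual amount, independent of the other unobservables. The outcome equation is nonparametric and is either additive or strictly increasing in a scalar error.

Under continuity conditions, and with a baseline regressor supported on an interval that is bounded below, the structural function is identified if arbitrarily small positive responses occur. This condition is also necessary when the positive responses are constant or continuously distributed, given a density condition in the additive case. We then let the instrument be weak in two ways: a fraction $p$ of individuals respond, and their responses are of size $\pi$. Suppose that the baseline regressor has a positive Lipschitz density on a compact interval, that the rescaled responses have a compactly supported Lipschitz density that is positive at zero, and that the structural function has smoothness $s>1$. Under regularity conditions on the outcome equation, the minimax rate in an $L^2$ norm that downweights a boundary strip is

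$$\min\left\{1,\ (np^2)^{-s/(2s+1)}+(np^2\pi^2)^{-1/2}\right\}.$$

One estimator attains this rate at every instrument strength without estimating the first stage. In this class, a strong binary instrument yields the rate of exogenous regression, and consistency is possible exactly when the concentration parameter diverges. Instruments with equal concentration parameters can nevertheless yield different rates.

*Keywords:* Triangular models, first-stage heterogeneity, binary instruments, weak instruments, nonseparable models, minimax rates.
*JEL Classification Numbers:* C13, C14, C26, C36.

# 1 Introduction

Triangular models are a leading framework for estimating the effect of a continuous endogenous variable without functional form restrictions. Newey, Powell and Vella (1999) (NPV) control for endogeneity with the first-stage residual, and Imbens and Newey (2009) use the conditional rank of the regressor. These methods avoid the ill-posed inverse problem of the nonparametric IV (NPIV) model of Newey and Powell (2003). Han (2012, 2020) brings the weak instrument asymptotics of Staiger and Stock (1997) to the NPV model. He asks which relevance condition is minimal for identification, and whether a nonparametric model needs stronger instruments than a linear one.

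In this literature the first stage has a single unobservable. Two people with the same value of the regressor in the absence of the instrument must then respond to it identically. With a second unobservable the usual control variables generally fail (Kasy (2011)). The restriction also limits what a weak instrument can mean. An encouragement may have a small average effect because everyone responds a little, or because a few unidentified people respond a lot. The first-stage $F$ statistic does not distinguish the two cases.

We take up Han's questions in a model that contains both. The first stage is $x=v+z\Delta$, where $z$ is binary and the response $\Delta\geq0$ is unobserved, has an unknown distribution, and is independent of the other unobservables. The outcome equation is either $y=g_0(x)+\varepsilon$ under a conditional mean restriction, or $y=G_0(x,\varepsilon)$ with $G_0$ strictly increasing in $\varepsilon$. The baseline $v$ may depend on $\varepsilon$, and it cannot be recovered for anyone with $z=1$.

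There are three contributions. First, we derive a moment condition that involves neither a control function nor the first stage. For one observation from each instrument group, the *sum* of the two regressors is a valid instrument for the *difference* of the two structural residuals.

Second, we characterize identification. Under continuity conditions, and with $v$ supported on an interval that is bounded below, the structural function is identified if $\Pr[0<\Delta<t]>0$ for every $t>0$. The converse holds if the positive responses are constant or continuously distributed, given a density condition on $\varepsilon$ in the additive model. Thus the heterogeneity that invalidates the control variables can deliver identification that a constant response cannot.

Third, and most importantly, we find the minimax rate displayed in the abstract, for both outcome equations. The bounds match up to constants at every sample size and instrument strength. They require the density and smoothness conditions of Sections 4.2 and 6.1, and they concern a weighted $L^2$ norm on the support of $v$. The estimator uses a smoothness bound on the structural function but no information about the strength of the instrument. Its criterion also gives a confidence set that remains valid when the instrument is irrelevant.

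For applied work, the rate gives a two-part answer to Han's second question within this class. Let $\mu^2$ be the concentration parameter. Consistency requires only $\mu\to\infty$, as in a linear model. Precision depends on why the instrument is weak. Small responses add the linear IV error $1/\mu$ to the regression rate, whereas rare responses lead to the rate $\mu^{-2s/(2s+1)}$.

The closest identification results are those of Torgovitsky (2015) and D'Haultfœuille and Février (2015). They identify nonseparable models with a binary instrument when the first stage is monotone in a scalar unobservable, by iterating a deterministic map toward a fixed point. Our maximum principle is a stochastic counterpart of that idea, and the two sets of assumptions are not nested. Hoderlein, Holzmann and Meister (2017) use an independent first-stage slope to identify a *linear* random coefficient model. Other approaches to binary instruments use observed first-stage heterogeneity (Caetano and Escanciano (2021)), copula restrictions (Chernozhukov et al. (2024)), or independence of $\varepsilon$ and $z$ alone, which leads to an ill-posed problem (Dunker et al. (2014)).

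On rates, Sunada (2026) attains the regression rate with an additive outcome equation, a continuous instrument of fixed strength and a scalar first-stage error. Han, Lane and Sokullu (2026) derive minimax rates for NPIV models whose eigenvalues are local to zero. Neither covers a binary instrument with a continuous regressor.

Several of our devices are borrowed. Independence between a response and a baseline is the deconvolution assumption of Heckman, Smith and Clements (1997). Cancelling a common factor of Fourier transforms is standard in measurement error models (Schennach (2004)). Symmetry within pairs underlies Honoré and Powell (1994), and multiscale residual criteria appear in Nemirovski (2000).

Section 2 presents the model. Sections 3 and 4 treat identification, its failure and weak instruments. Section 5 defines the estimator, Section 6 gives the minimax rate, and Section 7 gives the confidence set. Section 8 concludes. Proofs not given in the text are in the Appendix.

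# 2 Model

The first stage is

$$x=v+z\Delta,\qquad z\in\{0,1\},\quad \Delta\geq0,\quad v,\Delta,z\text{ mutually independent},\tag{2.1}$$

with $0<\Pr[z=1]<1$. Only $(y,x,z)$ is observed. Let $f$ be the density of $v$ and $\nu$ the law of $\Delta$. The *additive model* is

$$y=g_0(x)+\varepsilon,\qquad E[\varepsilon|v,\Delta,z]=E[\varepsilon|v]=\lambda_0(v),\qquad E[\varepsilon]=0.\tag{2.2}$$

With constant $\Delta$, this is the NPV model with an instrument independent of $v$. The *nonseparable model* is

$$y=G_0(x,\varepsilon),\qquad(\varepsilon,v)\perp(\Delta,z),\tag{2.3}$$

where $G_0(x,\cdot)$ is an increasing bijection of $\mathbb R$. Here we fix $\tau\in(0,1)$ and normalize $\Pr[\varepsilon\leq0]=\tau$. The function of interest is the structural quantile function $g_0(x)=G_0(x,0)$.

The following notation lets us treat the two models together.

| | Additive | Nonseparable |
|---|---|---|
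| $r(y,a)$ | $a-y$ | $1\{y\leq a\}-\tau$ |
| $\theta(x,a)$ | $a-g_0(x)$ | the solution $e$ of $G_0(x,e)=a$ |
| $\Lambda(e,v)$ | $e-\lambda_0(v)$ | $\Pr[\varepsilon\leq e\mid v]-\tau$ |

For a candidate function $g$, write $r_g=r(y,g(x))$ and $\theta_g(x)=\theta(x,g(x))$. In both models $\theta_g(x)=0$ exactly when $g(x)=g_0(x)$, and

$$E[r_g|v,\Delta,z]=\Lambda(\theta_g(x),v),\qquad E[\Lambda(0,v)]=0.\tag{2.4}$$

Richer instruments are covered when there is a control group. Suppose that $x=v+\Pi(\tilde z,\omega)$, where $(\tilde z,\omega)\perp(\varepsilon,v)$, $\Pi\geq0$, and $\Pi=0$ on a known set of values of $\tilde z$ with probability in $(0,1)$. Let $z$ indicate the complement of that set. Then (2.1) holds, with $\nu$ the law of $\Pi$ given $z=1$. The function $\Pi$ need not be smooth, and its arguments may have any dimension.

# 3 Identification

## 3.1 Existing Approaches

The rank conditions of NPV and Han (2012) concern the derivative of $E[x|z]$ in $z$, so they do not apply to a binary instrument. Indeed, if $\Delta$ is constant, a function with period $\Delta$ can be moved from $\lambda_0$ to $g_0$ without changing the data.

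If $\Delta$ is random, the usual control variables can fail. Let $v$ and $\Delta$ be uniform on $[0,1]$ and $[0,1/2]$, and let $\lambda_0(v)=v-1/2$. For $1/4<x<1/2$ we have $E[\varepsilon|x,z=1]=x/2-1/2$. In the group $z=0$, the mean of $\varepsilon$ is $x-3/4$ at the same first-stage residual and $x^2-1/2$ at the same rank.

## 3.2 A Moment Condition without a First Stage

Define $\phi_z(t)=E[\exp(\mathrm itx)|z]$, $\phi_z(g,t)=E[r_g\exp(\mathrm itx)|z]$, and

$$M(g,t)=\phi_1(g,t)\phi_0(t)-\phi_0(g,t)\phi_1(t).\tag{3.1}$$

For given $g$, these depend only on the distribution of the observables. Also define

$$A_g(x)=\int\big\{\Lambda(\theta_g(x),x-u)-\Lambda(\theta_g(x-u),x-u)\big\}f(x-u)\,\nu(du).\tag{3.2}$$

**Lemma 3.1** *If $E|r_g|<\infty$, then $M(g,\cdot)$ is the Fourier transform of the convolution $f*A_g$. In particular,*

$$M(g_0,t)=0\ \text{ for all }t,\qquad\phi_0(g_0,0)=0.\tag{3.3}$$

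**Proof:** By (2.1) and (2.4), $\phi_0(g,\cdot)$ and $\phi_1(g,\cdot)$ are the transforms of the integrable functions

$$b_0(x)=\Lambda(\theta_g(x),x)f(x),\qquad b_1(x)=\int\Lambda(\theta_g(x),x-u)f(x-u)\,\nu(du).$$

The functions $\phi_0(\cdot)$ and $\phi_1(\cdot)$ are the transforms of $f$ and $f*\nu$. Hence $M(g,\cdot)$ is the transform of $f*(b_1-b_0*\nu)=f*A_g$. Since $\theta_{g_0}=0$, (3.3) follows from (2.4). □

For independent observations $i$ and $j$ with $z_i=1$ and $z_j=0$, the first part of (3.3) reads

$$E[r_{g_0,i}-r_{g_0,j}\mid x_i+x_j]=0.$$

The reason is that $x_i+x_j=v_i+v_j+\Delta_i$ treats the two baselines symmetrically.

## 3.3 Identification

**Assumption ID1** *For some $\bar v\in(0,\infty]$, the density $f$ is bounded, continuous and positive on $(0,\bar v)$, and zero elsewhere.*

**Assumption ID2** *The function $g_0$ in (2.2) is continuous on $[0,\bar v)$, or the function $G_0$ in (2.3) is continuous on $[0,\bar v)\times\mathbb R$. The function $\Lambda$ is continuous on $\mathbb R\times[0,\bar v)$ and strictly increasing in its first argument.*

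**Definition 3.2** *The function $g_0$ is identified if every structure that satisfies the same model and ID1–ID2, and generates the same distribution of $(y,x,z)$, has a structural function $g$ with $g(x)=g_0(x)$ almost surely.*

**Theorem 3.3** *Let ID1 and ID2 hold. In both models, $g_0$ is identified if*

$$\Pr[0<\Delta<t]>0\quad\text{for every }t>0.\tag{3.4}$$

**Proof:** Let $g$ come from an observationally equivalent structure. It satisfies (3.3), so $f*A_g=0$. Both factors vanish on $(-\infty,0)$, and the Laplace transform of $f$ is positive on $(0,\infty)$. Hence $A_g=0$ almost everywhere.

Fix $T<\bar v$, and let $x^*$ be the smallest maximizer of the continuous function $\theta_g$ on $[0,T]$. Suppose that $x^*>0$, and choose $x_j<x^*$ with $x_j\to x^*$ and $A_g(x_j)=0$. The integrands in (3.2) are uniformly bounded and vanish for $u\geq x^*$. By dominated convergence,

$$\int_{(0,x^*)}\big\{\Lambda(\theta_g(x^*),x^*-u)-\Lambda(\theta_g(x^*-u),x^*-u)\big\}f(x^*-u)\,\nu(du)=0.$$

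The integrand is strictly positive, which contradicts (3.4). So the maximum is attained at $0$. The same argument applies to the minimum. Thus $\theta_g$ equals a constant $e$ on $[0,\bar v)$.

The second part of (3.3) gives $E[\Lambda(e,v)]=0$, so $e=0$. For almost every $x\geq\bar v$ with $(f*\nu)(x)>0$, the equation $A_g(x)=0$ and strict monotonicity now give $\theta_g(x)=0$. □

Since $\tau$ is arbitrary, every structural quantile function in (2.3) is identified. Condition (3.4) is a feature of the observed distribution, because $f$ and $f*\nu$ determine $\nu$.

# 4 Lack of Identification and Weak Identification

## 4.1 Lack of Identification

**Theorem 4.1** *Let ID1 and ID2 hold. Suppose that the restriction of $\nu$ to $(0,\infty)$ either has no atoms or is concentrated at one point. In the additive model, suppose also that $\varepsilon$ has a conditional density given $(v,\Delta,z)$ that is bounded away from zero on a fixed interval. If (3.4) fails, then $g_0$ is not identified.*

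Under these conditions, (3.4) is necessary and sufficient. When all positive responses are at least $d>0$, the instrument never moves anyone between two points of $[0,d)$. The proof perturbs the structural function there and extends the perturbation to the right.

## 4.2 Weak Identification

Fix a constant $\bar C\geq2$. We index the strength of the instrument by the share of responders and the size of their responses.

**Assumption L (Localization)** *For some $p\in(0,1]$ and $\pi\in(0,1/2]$, we have $\Pr[\Delta>0]=p$. Given $\Delta>0$, the ratio $\Delta/\pi$ has a density $\rho$ that vanishes outside $[0,1]$, is $\bar C$-Lipschitz on $[0,1]$, and satisfies $\rho(0)\geq1/\bar C$.*

The quantities $p$, $\pi$ and $\rho$ are unknown and may vary with $n$. Assumption L implies (3.4), and the first-stage coefficient is $E[\Delta]\asymp p\pi$. With $n_z$ observations in group $z$, the assumptions of Section 6.1 make the concentration parameter

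$$\mu^2=\frac{n_0n_1}{n}\,\frac{(E[\Delta])^2}{\operatorname{var}(v)}\asymp np^2\pi^2.$$

Han's (2012) localization of the reduced form at rate $n^{-\delta}$ corresponds to $p\pi\asymp n^{-\delta}$.

# 5 Estimation

## 5.1 A Multiscale Minimum Distance Estimator

Fix $s>1$ and $B>0$. Let $\|\cdot\|_{C^s}$ be the Hölder norm, which bounds all derivatives of order less than $s$ and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of the highest of them. Let $\mathcal G$ be the set of functions on $[0,2]$ with $\|g\|_{C^s}\leq B$.

Let $\hat\phi_z$ denote the sample analogues of $\phi_z$ within group $z$, and form $\hat M$ from them as in (3.1). Let $\mathcal K_n=\{1,2,4,\dots\}\cap[1,\sqrt n]$, and define

$$\hat S(g)=|\hat\phi_0(g,0)|+\max_{K\in\mathcal K_n}\left\{\frac1{2K}\int_{-K}^K(1+t^2)|\hat M(g,t)|^2dt\right\}^{1/2}.\tag{5.1}$$

The estimator is any measurable $\hat g\in\mathcal G$ such that

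$$\hat S(\hat g)\leq\inf_{g\in\mathcal G}\hat S(g)+n^{-1/2}.\tag{5.2}$$

In the additive model this is a convex problem. We write $S(g)$ for (5.1) with population moments in place of sample moments.

## 5.2 The Effect of a Weak Instrument

The following informal argument explains the rate. The Appendix contains the proof.

When $f$ jumps at the lower end of its support, convolution with $f$ smooths by one derivative. The leading sampling error in $\hat M$ is smoothed by the same amount. The factor $1+t^2$ in (5.1) undoes both, so $A_g$ is effectively observed with noise of size $n^{-1/2}$ at each frequency.

Away from the boundary, the map $\theta_g\mapsto A_g$ resembles the identity minus convolution with $\nu$. At frequency $t$ it multiplies by a factor of size

$$p\min\{\pi|t|,1\}.$$

A small $p$ attenuates all frequencies equally and reduces the sample size to $np^2$. A small $\pi$ attenuates only low frequencies, and its total cost is proportional to the convergent sum $\sum_{t\geq1}(np^2\pi^2t^2)^{-1}$.

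Two difficulties remain. The map is nonlinear in the nonseparable model, and it degenerates near $x=0$, where few responders are observed. Lemma 9.2 handles both, uniformly in $\pi$.

# 6 Rate of Convergence

## 6.1 Assumptions

From now on, all probabilities are conditional on $z_1,\dots,z_n$.

**Assumption A (Sampling)** *The observations are independent draws from the model, and $n_0,n_1\geq n/\bar C$. In the additive model, $E[\varepsilon^4|x,z]\leq\bar C$.*

**Assumption B** *The density $f$ vanishes outside $(0,1)$. On $(0,1)$ it is $\bar C$-Lipschitz and lies in $[1/\bar C,\bar C]$. Also, $\Delta\leq1$.*

Han (2012, Assumption B) likewise takes $v$ to have compact support and a density bounded away from zero. Our proof makes substantive use of the resulting jump at zero.

**Assumption C** *(i) $g_0\in\mathcal G$. (ii) On $[0,2]\times[-B,B]$, we have $\|\theta\|_{C^s}\leq\bar C$ and $\partial\theta/\partial a\geq1/\bar C$. (iii) Let $\mathcal E$ be the range of $\theta$ on this rectangle. On $\mathcal E\times[0,1]$, the functions $\Lambda$ and $\Lambda_e=\partial\Lambda/\partial e$ are bounded by $\bar C$ and $\bar C$-Lipschitz, and $\Lambda_e\geq1/\bar C$.*

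In the additive model, Assumption C amounts to $g_0\in\mathcal G$ and a Lipschitz $\lambda_0$. In the nonseparable model, $\Lambda_e$ is the conditional density of $\varepsilon$ given $v$.

## 6.2 Consistency and the Minimax Rate

Let $\|\cdot\|$ be the norm of $L^2[0,1]$, and put

$$w(x)=\min\{x/\pi,1\},\qquad R_n=\min\left\{1,\ (np^2)^{-\frac s{2s+1}}+\frac1{\sqrt n\,p\pi}\right\}.$$

Throughout, $c$ and $C$ are positive constants that depend only on $(s,B,\bar C,\tau)$.

**Theorem 6.1** *Consider either model.*

*(a) Under Assumptions A–C and L, for all $n$, $p$ and $\pi$,*

$$E\|w(\hat g-g_0)\|^2\leq CR_n^2.$$

*(b) Let $\bar C$ exceed a constant that depends only on $(s,B,\tau)$. Fix any $n_0,n_1,f,\rho,p,\pi$ allowed by Assumptions A, B and L. Let $\mathcal P$ be the set of structures with this first stage that satisfy A–C. Then*

$$\inf_{\tilde g}\sup_{\mathcal P}E\|w(\tilde g-g_0)\|^2\geq cR_n^2,$$

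*where the infimum is over all estimators, including those that know $f$ and $\nu$.*

Since $R_n\to0$ exactly when $np^2\pi^2\to\infty$, we obtain the following.

**Corollary 6.2 (Consistency)** *In the setting of Theorem 6.1(b), along any sequence $(p_n,\pi_n)$, an estimator that is uniformly consistent in this risk exists if and only if $\mu^2\to\infty$. In that case $\hat g$ is one.*

| Instrument | $p$ | $\pi$ | $\mu^2$ | Minimax rate |
|---|---|---|---|---|
| Strong | $1$ | $1$ | $n$ | $n^{-s/(2s+1)}$ |
| Small responses | $1$ | $n^{-\delta}$ | $n^{1-2\delta}$ | $n^{-s/(2s+1)}+n^{\delta-1/2}$ |
| Rare responses | $n^{-\delta}$ | $1$ | $n^{1-2\delta}$ | $n^{-(1-2\delta)s/(2s+1)}$ |

Table 1: Orders of magnitude for $0<\delta<1/2$.

**Remarks:** 1. With a strong instrument, the rate is that of exogenous regression (Stone (1982)). The unobserved responses and the binary instrument create no ill-posedness, even in the nonseparable model.

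2. Small responses cost nothing in rate when $\delta\leq1/(4s+2)$. Rare responses give a strictly slower rate for every $\delta\in(0,1/2)$, at the same order of $\mu^2$. The concentration parameter therefore does not measure nonparametric instrument strength.

3. Han's (2012, Theorem 6.1) bound for the unpenalized series estimator multiplies the strong-instrument rate by $n^\delta$. Both weak-instrument rates in Table 1 are faster than $n^{\delta-s/(2s+1)}$. His model has a continuous instrument and a homogeneous response, so the two models are not nested.

4. If $p$ is bounded away from zero, the lower bound continues to hold when every $\Delta_i$ is observed; see Section 9.5. In that case, a continuous instrument $z\Delta$ with a known reduced form would not improve the rate.

5. The weight $w$ differs from one only on $[0,\pi]$. For fixed $x_0\in(0,1/4]$, both bounds also hold for the unweighted norm of $L^2[x_0,1]$, with $C$ depending on $x_0$. This is because $w\geq2x_0$ there and the lower bound uses only $[1/4,1]$.

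# 7 Inference

As in Anderson and Rubin (1949), the moment condition holds whatever the strength of the instrument. Let $C_0$ be the constant in Lemma 9.4, and define

$$\mathcal C_\alpha=\left\{g\in\mathcal G:\ n\hat S(g)^2\leq C_0/\alpha\right\},\qquad 0<\alpha<1.$$

**Theorem 7.1** *Under Assumptions A–C, $\Pr[g_0\in\mathcal C_\alpha]\geq1-\alpha$ for every $n$ and every law of $\Delta$ on $[0,1]$, including $\Delta\equiv0$. If Assumption L also holds, then, with $\sup\emptyset=0$,*

$$E\sup_{g\in\mathcal C_\alpha}\|w(g-g_0)\|^2\leq CR_n^2/\alpha.$$

The set thus shrinks at the minimax rate without a pretest for weak instruments. Its critical value depends on $(s,B,\bar C,\tau)$ and is conservative.

# 8 Conclusions

Unobserved heterogeneity in the first stage is usually an obstacle to nonparametric estimation. When it is independent of the other unobservables, it can instead supply the variation that a binary instrument lacks. Under our support and continuity conditions, arbitrarily small responses identify the structural function. Under the further conditions of Section 6, the minimax rate is determined by the share of responders and the size of their responses, and these enter differently.

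The independence of $\Delta$ is a substantive restriction, since it excludes responses that depend on the baseline or on the outcome error. Our rates also do not cover baseline densities that vanish at the lower end of their support or have no lower end. Rates for those cases, and sharper critical values, remain open.

# 9 Appendix

## 9.1 Proof of Lack of Identification (Section 4.1)

**Proof of Theorem 4.1:** Let $\nu_+$ be the restriction of $\nu$ to $(0,\infty)$. Let $d>0$ be the infimum of its support, with $d=\infty$ if $\nu_+=0$. Where $(f*\nu_+)(x)>0$, let $P_x$ be the law of $x-u$ under the probability measure proportional to $f(x-u)\nu_+(du)$. It is carried by $(0,x-d]\cap(0,\bar v)$.

On $(d,\bar v)$, the law $P_x$ is defined and weakly continuous in $x$. This is immediate if $\nu_+$ is concentrated at a point, and follows from dominated convergence if $\nu_+$ has no atoms. As $x\downarrow d$, $P_x$ tends to the point mass at zero.

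Take a continuous $\beta\not\equiv0$ with compact support in $(0,\min\{d,\bar v\})$. Put $\vartheta(x,e)=e+\beta(x)$ for $x\leq d$. Successively on the intervals $(jd,(j+1)d]$, $j\geq1$, define $\vartheta(x,e)$ by

$$\int\{\Lambda(\vartheta(x,e),v)-\Lambda(\vartheta(v,e),v)\}\,P_x(dv)=0,$$

and set $\vartheta(x,e)=e$ where $P_x$ is undefined.

Since $\Lambda$ is continuous and strictly increasing in $e$, induction on $j$ shows that the solution exists and is unique, that $|\vartheta(x,e)-e|\leq\sup|\beta|$, and that $\vartheta(x,\cdot)$ is continuous and strictly increasing. Weak continuity of $P_x$ makes $\vartheta$ jointly continuous on $[0,\bar v)\times\mathbb R$. At $x=d$ this uses $\beta(0)=\beta(d)=0$. By construction, for all $x$ and $e$,

$$\int\{\Lambda(\vartheta(x,e),x-u)-\Lambda(\vartheta(x-u,e),x-u)\}f(x-u)\,\nu(du)=0.\tag{9.1}$$

*Nonseparable model.* Keep the first stage. Put $\tilde G(x,e)=G_0(x,\vartheta(x,e))$, and let the new error have conditional distribution function $\tau+\Lambda(\vartheta(v,e),v)$ given $v$. For each $e$, the conditional probability of $\{y\leq\tilde G(x,e)\}$ given $(x,z)$ is the same in both structures. This is immediate for $z=0$ and is (9.1) for $z=1$. Since $\tilde G(x,\cdot)$ is onto, the structures are observationally equivalent.

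Let $e_\tau$ be the $\tau$-quantile of the new error, and shift the error by it. The new structure satisfies ID1–ID2, and its structural quantile function is $G_0(x,\vartheta(x,e_\tau))$. This differs from $g_0$ on an open subset of $(0,\bar v)$, because $e_\tau+\beta$ is not constant on $(0,\min\{d,\bar v\})$.

*Additive model.* Write $\vartheta(x)=\vartheta(x,0)$. By (9.1), $E[\vartheta(x)-\vartheta(v)|x,z]=0$. Choose a bounded $\chi$, supported on the interval in the statement, with $\int\chi=0$ and $\int e\chi(e)de=1$. Add $\{\vartheta(x)-\vartheta(v)\}\chi(\cdot)$ to the conditional density of $y-g_0(x)$ given $(v,\Delta,z)$.

For small $\sup|\beta|$ the result is a density, and the law of $(y,x,z)$ is unchanged. The conditional mean of $y$ becomes $(g_0+\vartheta)(x)+(\lambda_0-\vartheta)(v)$. Hence (2.2) holds with the structural function $g_0+\vartheta-E[\vartheta(v)]$, which differs from $g_0$ with positive probability. □

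## 9.2 Key Lemmas for the Effect of a Weak Instrument (Section 5.2)

Functions in this subsection vanish on $(-\infty,0)$, and $\|\cdot\|_D$ is the $L^2$ norm on $D$. Write $I\psi(x)=\int_0^x\psi$ and $\rho_\pi(u)=\rho(u/\pi)/\pi$. We use two elementary inequalities.

**(G)** If $\varphi\in L^2[0,\ell]$ and $|\varphi|\leq|\psi|+C\ell^{-1}I|\varphi|$ on $[0,\ell]$, then $\|\varphi\|_{[0,\ell]}\leq C'\|\psi\|_{[0,\ell]}$, where $C'$ depends only on $C$. This follows from Gronwall's inequality.

**(H)** For $j\in\{0,1\}$, the function $x\mapsto x^j\int_x^\ell|\psi(u)|u^{-j-1}du$ has $L^2[0,\ell]$ norm at most $2\|\psi\|_{[0,\ell]}$. This is Hardy's inequality. It follows by substituting $u=xt$ and applying Minkowski's inequality.

**Lemma 9.1** *Let Assumption L hold, and put $U_\pi=\sum_{j\geq1}\rho_\pi^{*j}$. Then $U_\pi\leq C/\pi$, and every $\xi\in L^2[0,1]$ satisfies*

$$\|\xi+\xi*U_\pi\|\leq C(\|\xi\|+\pi^{-1}\|I\xi\|).$$

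**Proof:** Let $W$ have density $\rho$, and let $T_j$ be a sum of $j$ independent copies of $W$. Assumption L gives $\rho\leq C$, and $\rho\geq1/(2\bar C)$ on $[0,u_0]$ with $u_0=1/(2\bar C^2)$. Hence $E[W]\geq c$ and $E[\exp(-W)]\leq1-c$. Restarting the walk at its first visit to $[x-1,x]$ gives

$$\sum_{j\geq1}\rho^{*j}(x)\leq C\sum_{j\geq0}\Pr[x-1\leq T_j\leq x]\leq C\sum_{j\geq0}\Pr[T_j\leq1]\leq C\sum_{j\geq0}(1-c)^j.$$

Rescaling proves the first claim.

Let $\mathcal L(\omega)=E[\exp(-\omega W)]$. We claim that

$$|1-\mathcal L(\omega)|\geq c\min\{|\omega|,1\}\qquad\text{for }\operatorname{Re}\omega\geq0.\tag{9.2}$$

For $|\omega|\leq1$, write $1-\mathcal L(\omega)=\omega\int_0^1\exp(-\omega u)\Pr[W>u]du$. The integral has real part at least $\exp(-1)\cos(1)E[W]$. For $|\omega|\geq1$,

$$\operatorname{Re}\{1-\mathcal L(\omega)\}\geq\frac1{2\bar C}\int_0^{u_0}\operatorname{Re}\{1-\exp(-\omega u)\}\,du.$$

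The last integral is continuous and positive on this region and tends to $u_0$ as $|\omega|\to\infty$. This proves (9.2).

Put $q=(\xi+\pi^{-1}I\xi)1_{[0,1]}$, and extend $\xi$ to $[0,\infty)$ as the solution of $\xi+\pi^{-1}I\xi=q$. On the line $\operatorname{Re}\zeta=1$, the Laplace transform of $\xi+\xi*U_\pi$ equals that of $q$ multiplied by

$$\frac{\pi\zeta}{(1+\pi\zeta)\{1-\mathcal L(\pi\zeta)\}}.$$

By (9.2), this factor is bounded by $C$. Plancherel's theorem gives $\|\xi+\xi*U_\pi\|\leq C\|q\|$. □

For the next two lemmas, let $k$ be a $C$-Lipschitz function on $[0,1]^2$ with $c\leq k\leq C$. For a Lipschitz function $\theta$ on $[0,1]$, define

$$N(x,v)=k(x,v)\rho_\pi(x-v),\qquad h(x)=\int_0^x\{\theta(x)-\theta(v)\}N(x,v)\,dv.\tag{9.3}$$

The kernel $N$ vanishes off the strip $0\leq x-v\leq\pi$. On the strip it is bounded by $C/\pi$ and is $C/\pi^2$-Lipschitz. Moreover,

$$cw(x)\leq\bar N(x):=\int_0^xN(x,v)dv\leq Cw(x).$$

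**Lemma 9.2** *Under Assumption L, there is a constant $\bar\theta$, depending on $\theta$ and $N$, such that*

$$\|w(\theta-\bar\theta)\|+\|I(\theta-\bar\theta)\|\leq C(\|h\|+\pi^{-1}\|Ih\|).$$

**Proof:** *Step 1: the boundary strip.* For $0<x\leq\pi$, put $m(x)=I\theta(x)/x$ and $\psi(x)=x\{\theta(x)-m(x)\}=x^2m'(x)$. The function $v\mapsto v\{m(v)-m(x)\}$ is an antiderivative of $\theta(v)-m(x)$ that vanishes at $0$ and at $x$. Integration by parts therefore gives

$$h(x)=\bar N(x)\{\theta(x)-m(x)\}+\int_0^xv\{m(v)-m(x)\}\,\partial_vN(x,v)\,dv.$$

In absolute value, the first term is at least $c|\psi(x)|/\pi$. The second is at most

$$C\pi^{-2}\int_0^xv\int_v^x|m'(u)|\,du\,dv\leq C\pi^{-2}I|\psi|(x).$$

Thus $|\psi|\leq C\pi|h|+C\pi^{-1}I|\psi|$, and (G) gives $\|\psi\|_{[0,\pi]}\leq C\pi\|h\|$.

Let $D=I(\theta-m(\pi))$. On $(0,\pi]$ we have $D(x)=-x\int_x^\pi\psi(u)u^{-2}du$ and $x\{\theta(x)-m(\pi)\}=\psi(x)+D(x)$. By (H),

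$$D(\pi)=0,\qquad\|D\|_{[0,\pi]}\leq C\pi\|h\|,\qquad\|w(\theta-m(\pi))\|_{[0,\pi]}\leq C\|h\|.\tag{9.4}$$

*Step 2: the choice of $\bar\theta$.* For real $e$, define

$$b_e(x)=\begin{cases}-h(x),&x\leq\pi,\\ \int_0^\pi\{\theta(v)-e\}N(x,v)\,dv,&x>\pi.\end{cases}$$

This function is supported in $[0,2\pi]\subset[0,1]$. For $\pi<x\leq2\pi$, integration by parts gives

$$b_{m(\pi)}(x)=-D(x-\pi)N(x,x-\pi)-\int_{x-\pi}^\pi D(v)\,\partial_vN(x,v)\,dv.$$

By (9.4), $\|b_{m(\pi)}\|\leq C\|h\|$.

Next, $b_e=b_{m(\pi)}-\{e-m(\pi)\}\beta$, where $\beta(x)=1\{x>\pi\}\int_0^\pi N(x,v)dv$. We have $0\leq\beta\leq C$ and $\int\beta\geq c\pi E[W]\geq c\pi$. Choose $\bar\theta$ so that $\int b_{\bar\theta}=0$. By the Cauchy–Schwarz inequality,

$$|\bar\theta-m(\pi)|\leq C\pi^{-1/2}\|h\|,\qquad\|b_{\bar\theta}\|\leq C\|h\|,\qquad\|Ib_{\bar\theta}\|\leq C\pi\|h\|.\tag{9.5}$$

The last bound holds because $Ib_{\bar\theta}$ vanishes beyond $2\pi$.

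*Step 3: the interior.* Let $\Theta=\bar N(\theta-\bar\theta)1_{(\pi,1]}$ and $\xi=h+b_{\bar\theta}$. By (9.3),

$$\Theta(x)-\int_0^x\Theta(v)\frac{k(x,v)}{\bar N(v)}\rho_\pi(x-v)\,dv=\xi(x)\qquad\text{on }[0,1],$$

where both sides vanish on $[0,\pi]$. For $v>\pi$, $\bar N(v)$ is an average of $k(v,\cdot)$ over $[v-\pi,v]$. Hence $|k(x,v)/\bar N(v)-1|\leq C\pi$ when $0\leq x-v\leq\pi$. It follows that

$$\Theta-\Theta*\rho_\pi=\xi+\sigma,\qquad|\sigma|\leq C\pi\,|\Theta|*\rho_\pi.$$

Iterating this equation gives $\Theta=(\xi+\xi*U_\pi)+(\sigma+\sigma*U_\pi)$ on $[0,1]$. By Lemma 9.1,

$$|\sigma+\sigma*U_\pi|\leq C\pi\,|\Theta|*U_\pi\leq C\,I|\Theta|.$$

Now (G), Lemma 9.1 and (9.5) give

$$\|\theta-\bar\theta\|_{[\pi,1]}\leq C\|\Theta\|\leq C(\|h\|+\pi^{-1}\|Ih\|).$$

By (9.4) and (9.5), each of $\|w(\theta-\bar\theta)\|_{[0,\pi]}$, $\|I(\theta-\bar\theta)\|_{[0,\pi]}$ and $|I(\theta-\bar\theta)(\pi)|$ is at most $C\|h\|$. These bounds together prove the lemma. □

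The data control $h$ only after smoothing. Let $\kappa_K(x)=K\exp(-Kx)1\{x\geq0\}$. For locally integrable $\psi$,

$$K(I\psi-I\psi*\kappa_K)=\psi*\kappa_K.\tag{9.6}$$

**Lemma 9.3** *In Lemma 9.2, suppose also that $\|\theta\|_{C^s}\leq C$. There is a constant $C_1\geq1$ such that, for every integer $J\geq1$ and $K=C_1J$,*

$$\|w(\theta-\bar\theta)\|+\|I(\theta-\bar\theta)\|\leq C\left(\|h*\kappa_K\|+\pi^{-1}\|Ih\|+J^{-s}\right).$$

**Proof:** The function $h$ is Lipschitz and $h(0)=0$. Differentiating (9.3) gives, almost everywhere,

$$|h'(x)|\leq Cw(x)|\theta'(x)|+\frac C{\pi^2}\int_{(x-\pi)_+}^x|\theta(x)-\theta(v)|\,dv+\frac C\pi1\{x>\pi\}\int_{x-\pi}^x|\theta'(u)|\,du.$$

By Fubini's theorem, the second term is at most the moving average $C\pi^{-1}\int_{(x-\pi)_+}^xw|\theta'|$. So is the part of the third term with $u>\pi$. The remaining part is present only for $\pi<x<2\pi$. It equals $C\int_{x-\pi}^\pi w(u)|\theta'(u)|u^{-1}du$, to which (H) applies. Therefore

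$$\|h'\|\leq C\|w\theta'\|.\tag{9.7}$$

Divide $[0,1]$ into $J$ equal cells. On a cell $Q$, Taylor's theorem gives a polynomial $P$ of degree less than $s$ with $|\theta-\bar\theta-P|\leq CJ^{-s}$ and $|\theta'-P'|\leq CJ^{1-s}$. Let $Q^+$ be the right half of $Q$. Equivalence of norms on polynomials and rescaling give $\|P'\|_Q\leq CJ\|P\|_{Q^+}$. Also, $\sup_Qw\leq2\inf_{Q^+}w$. Hence $\|wP'\|_Q\leq CJ\|wP\|_Q$. Summing squares over the cells,

$$\|w\theta'\|\leq C\left(J\|w(\theta-\bar\theta)\|+J^{1-s}\right).\tag{9.8}$$

By (9.6) with $\psi=h'$, we have $\|h\|\leq\|h*\kappa_K\|+\|h'\|/K$. With (9.7) and (9.8), this gives

$$\|h\|\leq\|h*\kappa_K\|+(C/C_1)\left(\|w(\theta-\bar\theta)\|+J^{-s}\right).$$

Substitute this into Lemma 9.2, and take $C_1$ large enough to absorb the term in $\|w(\theta-\bar\theta)\|$ on the left. □

## 9.3 Sampling Error

For each $u\in[0,1]$ and $g\in\mathcal G$, the functions $f(x-u)$ and $\Lambda(\theta_g(x),x-u)f(x-u)$ are bounded and $C$-Lipschitz on $(u,u+1)$, and zero elsewhere. Integrating by parts, and then over $u$, gives

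$$|\phi_z(t)|+|\phi_z(g,t)|\leq\frac C{1+|t|},\qquad|M(g,t)|\leq\frac C{1+t^2}.\tag{9.9}$$

We use two standard results.

- For a class with envelope $F$, the expected supremum of the empirical process is at most a universal constant times $\int_0^{\|F\|_2}\{1+\log N_{[\,]}(\epsilon)\}^{1/2}d\epsilon$, where $N_{[\,]}$ is the $L^2$ bracketing number (van der Vaart (1998, Corollary 19.35)).
- If $Z$ is a square integrable function of independent variables, and $Z_i'$ results from replacing the $i$th by an independent copy, then $\operatorname{var}(Z)\leq\sum_iE(Z-Z_i')_+^2$. This is the Efron–Stein inequality (Boucheron, Lugosi and Massart (2013, Theorem 3.1)).

The suprema below are of jointly Borel functions over the compact set $\mathcal G$, so they are measurable after completion.

**Lemma 9.4** *Let Assumptions A–C hold, and put $\Xi=\sup_{g\in\mathcal G}|\hat S(g)-S(g)|$. Then $E[\Xi^2]\leq C_0/n$, where $C_0$ depends only on $(s,B,\bar C,\tau)$.*

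**Proof:** Let $\mathcal R=\{r_g:g\in\mathcal G\}\cup\{1\}$. It has the envelope $\bar r=1+2B+|\varepsilon|$ in the additive model and $\bar r=1$ in the nonseparable model. For $r\in\mathcal R$, put

$$\mathbb G_z(r,t)=n_z^{-1/2}\sum_{i:z_i=z}\big\{r_i\exp(\mathrm itx_i)-E[r\exp(\mathrm itx)|z]\big\},\qquad\Gamma_z(t)=\sup_{r\in\mathcal R}|\mathbb G_z(r,t)|.$$

*Step 1: one frequency.* The Hölder ball $\mathcal G$ has a sup-norm $\epsilon$-net of log cardinality at most $C\epsilon^{-1/s}$. Since $r(y,a)$ is nondecreasing in $a$, the net yields brackets for $\mathcal R$. Their $L^2$ size is at most $C\epsilon$ in the additive model. In the nonseparable model it is at most $C\sqrt\epsilon$, because $\Lambda(\theta(x,a),v)$ is Lipschitz in $a\in[-B,B]$.

Multiplication by $\cos tx$ or $\sin tx$ does not enlarge brackets. As $s>1$, the bracketing integral is bounded, so $E\Gamma_z(t)\leq C$. The Efron–Stein inequality gives $\operatorname{var}(\Gamma_z(t))\leq4E[\bar r^2|z]$. Thus

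$$\sup_tE[\Gamma_z(t)^2]\leq C.\tag{9.10}$$

*Step 2: all scales.* Regard the complex functions in $L^2([-K,K],dt/2K)$ as a real Hilbert space, with norm $|\cdot|_K$. Put $Z_{z,K}=\sup_r|\mathbb G_z(r,\cdot)|_K$. By (9.10), $EZ_{z,K}\leq C$. The vectors $\chi_i(t)=\exp(\mathrm itx_i)$ have unit norm, and

$$\langle\chi_i,\chi_j\rangle=\frac{\sin K(x_i-x_j)}{K(x_i-x_j)}.$$

Write $Z_{z,K}$ as a supremum of $\langle\mathbb G_z(r,\cdot),\psi\rangle$ over $r$ and unit vectors $\psi$. In the Efron–Stein inequality, bound each $Z_i'$ below by evaluating it at one pair $(r,\psi)$ that comes arbitrarily close to this supremum. This gives

$$\operatorname{var}(Z_{z,K})\leq4E\sup_{|\psi|_K=1}\frac1{n_z}\sum_i\bar r_i^2\langle\chi_i,\psi\rangle^2\leq4\left\{\frac1{n_z^2}\sum_{i,j}E\big[\bar r_i^2\bar r_j^2\langle\chi_i,\chi_j\rangle^2\big]\right\}^{1/2},$$

where the sums run over group $z$. The second inequality bounds an operator norm by a Hilbert–Schmidt norm.

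The terms with $i=j$ are at most $C$. Those with $i\neq j$ are at most $C/K$, because $E[\bar r^2|x,z]$ and the density of $x$ given $z$ are bounded. Hence $\operatorname{var}(Z_{z,K})\leq CK^{-1/2}$ for $K\in\mathcal K_n$, and

$$E\max_{K\in\mathcal K_n}Z_{z,K}^2\leq2\max_K(EZ_{z,K})^2+2\sum_K\operatorname{var}(Z_{z,K})\leq C.\tag{9.11}$$

*Step 3: the criterion.* Expand $\hat M-M$ into four terms that are linear in $\mathbb G_0$ or $\mathbb G_1$ and two products of the two. By (9.9) and the triangle inequality,

$$\Xi\leq\frac C{\sqrt n}\left\{\Gamma_0(0)+\max_K(Z_{0,K}+Z_{1,K})\right\}+\frac Cn\max_KK\,|\Gamma_0\Gamma_1|_K.$$

By (9.10) and (9.11), the first term has second moment at most $C/n$. The two groups are independent, so the last term has second moment at most $Cn^{-2}\sum_{K\in\mathcal K_n}K^2\leq C/n$. □

## 9.4 Proofs of the Upper Bounds (Sections 6.2 and 7)

**Lemma 9.5** *Let Assumptions B, C and L hold. For $g\in\mathcal G$, put $\epsilon=S(g)+n^{-1/2}$. Then, for every integer $J\geq1$,*

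$$\|w(g-g_0)\|\leq C\left(\frac{\epsilon\sqrt J}p+\frac\epsilon{p\pi}+J^{-s}\right).$$

**Proof:** Assumption C and $s>1$ give $\|\theta_g\|_{C^s}\leq C$. Extend $f$ continuously to $[0,1]$, and put

$$k(x,v)=f(v)\int_0^1\Lambda_e\big(\theta_g(v)+u\{\theta_g(x)-\theta_g(v)\},v\big)\,du.$$

This function is $C$-Lipschitz and lies in $[c,C]$, uniformly over $g\in\mathcal G$. With $\theta=\theta_g$ in (9.3), we have exactly $A_g=ph$ on $[0,1]$.

Beyond the largest element of $\mathcal K_n$ we have $|t|>\sqrt n/2$, and (9.9) gives $(1+t^2)|M(g,t)|^2\leq C/n$. Together with the definition of $S(g)$, this yields

$$\int_{-K}^K(1+t^2)|M(g,t)|^2dt\leq CK\epsilon^2\qquad\text{for every real }K\geq1.$$

Summing over dyadic shells,

$$\int|M(g,t)|^2dt\leq C\epsilon^2,\qquad\int\frac{K^2t^2}{K^2+t^2}|M(g,t)|^2dt\leq CK\epsilon^2.$$

Let $T=f*A_g$. By Lemma 3.1 and Plancherel's theorem, $\|T\|\leq C\epsilon$ and $\|K(T-T*\kappa_K)\|\leq C\sqrt K\epsilon$. On $[0,1]$, integration by parts and (9.6) give

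$$T=p\{f(0)Ih+f'*Ih\},\qquad K(T-T*\kappa_K)=p\{f(0)\,h*\kappa_K+f'*h*\kappa_K\},$$

where $f'$ is the derivative on $(0,1)$. Since $f(0)\geq c$ and $|f'|\leq C$, (G) gives

$$\|Ih\|\leq C\epsilon/p,\qquad\|h*\kappa_K\|\leq C\sqrt K\epsilon/p.$$

Let $\zeta$ be the expression in parentheses in the statement, and let $D=I(\theta_g-\bar\theta)$. By Lemma 9.3,

$$\|w(\theta_g-\bar\theta)\|+\|D\|\leq C\zeta.$$

It remains to bound $\bar\theta$. Since $w=1$ on $[1/2,1]$, we have $|D(1)|\leq C(\|D\|+\|D'\|_{[1/2,1]})\leq C\zeta$. By (2.4), $\phi_0(g,0)=\int_0^1\theta_g\ell$, where

$$\ell(v)=f(v)\int_0^1\Lambda_e(u\theta_g(v),v)\,du$$

is $C$-Lipschitz and lies in $[c,C]$. Hence

$$\bar\theta\int_0^1\ell=\phi_0(g,0)-D(1)\ell(1)+\int_0^1D\ell'.$$

As $|\phi_0(g,0)|\leq\epsilon\leq\zeta$, we obtain $|\bar\theta|\leq C\zeta$, and so $\|w\theta_g\|\leq C\zeta$. Finally, $|g-g_0|\leq\bar C|\theta_g|$ by Assumption C(ii). □

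**Proof of Theorem 6.1(a):** Since $S(g_0)=0$, (5.2) gives $S(\hat g)\leq2\Xi+n^{-1/2}$. By Lemmas 9.4 and 9.5,

$$E\|w(\hat g-g_0)\|^2\leq C\left(\frac J{np^2}+\frac1{np^2\pi^2}+J^{-2s}\right).$$

If $np^2\geq1$, take $J=\lceil(np^2)^{1/(2s+1)}\rceil$. The bound $\|w(\hat g-g_0)\|\leq2B$ always holds. It covers the case $R_n=1$, which includes $np^2<1$. □

**Proof of Theorem 7.1:** We have $\hat S(g_0)\leq\Xi$. Coverage follows from Markov's inequality and Lemma 9.4, which does not use Assumption L. Every $g\in\mathcal C_\alpha$ satisfies $S(g)\leq\Xi+\{C_0/(n\alpha)\}^{1/2}$. Apply Lemma 9.5 as in the preceding proof. □

## 9.5 Proof of the Lower Bound (Section 6.2)

We use the following results from Tsybakov (2009, Theorems 2.2 and 2.5, Lemma 2.9). The minimax squared risk is at least a universal constant times $\zeta^2$ in either of two cases:

- Two structures have targets at least $\zeta$ apart and Kullback–Leibler divergence at most one.
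- For some $H\geq2$, there are $H+1$ structures whose targets are pairwise at least $\zeta$ apart and whose divergences from the first are at most $(\log H)/16$.

Also, for $J\geq8$, the cube $\{0,1\}^J$ has a subset consisting of zero and at least $2^{J/8}$ other points, any two of whose elements differ in at least $J/8$ coordinates.

**Proof of Theorem 6.1(b):** *The structures.* Let $\eta$ be normal with variance one and independent of $(v,\Delta,z)$. Center it to have mean zero in the additive model and $\tau$-quantile zero in the nonseparable model. For $\gamma$ supported in $[1/4,1/2]$ with $\|\gamma\|_{C^s}\leq B/2$, let $P_\gamma$ be the law of the sample when

$$y=\gamma(x)-\gamma(v)+\eta.$$

Let $c_\gamma$ be the mean, or the $\tau$-quantile, of $\eta-\gamma(v)$. Then $|c_\gamma|\leq B/2$. The structural function is $g_\gamma=\gamma+c_\gamma\in\mathcal G$, and the error is $\varepsilon=\eta-\gamma(v)-c_\gamma$. In both models $\theta(x,a)=a-g_\gamma(x)$, so $\mathcal E\subset[-2B,2B]$. Assumption C and the moment bound in Assumption A therefore hold once $\bar C$ exceeds a constant depending on $(s,B,\tau)$.

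*Separation.* We have $w\geq1/2$ on $[1/4,1]$, and every $\gamma$ vanishes on $[1/2,1]$. Hence $|c_\gamma-c_{\tilde\gamma}|\leq C\|w(g_\gamma-g_{\tilde\gamma})\|_{[1/2,1]}$, and

$$\|w(g_\gamma-g_{\tilde\gamma})\|_{[1/4,1]}\geq c\|\gamma-\tilde\gamma\|.\tag{9.12}$$

*Divergence.* Neither the law of $x$ given $z$ nor the law of the observations with $z=0$ depends on $\gamma$. Consider $z=1$, and put $d=\gamma(x)-\gamma(v)$ and $q(x)=\Pr[\Delta>0|x,z=1]$. Given $x$, the outcome is distributed as $\eta$ with probability $1-q(x)$, and otherwise as a mixture of shifts of $\eta$ by $d$. By convexity and $|d|\leq B$, its $\chi^2$ divergence from the law of $\eta$ is at most

$$q(x)^2E[\exp(d^2)-1\mid x,\Delta>0]\leq Cq(x)^2E[d^2\mid x,\Delta>0].$$

If $x>1$, then $v\geq x-\pi>1/2$, so $d=0$. If $0<x<1$, then

$$q(x)=\frac{p(f*\rho_\pi)(x)}{(1-p)f(x)+p(f*\rho_\pi)(x)}\leq Cp.$$

This follows from Assumption B when $p\leq1/2$ and is trivial otherwise. Averaging over $x$ bounds the divergence of one observation by $Cp^2E[d^2|\Delta>0]$. Since $f\leq C$ and $\Delta\leq\pi$,

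$$\mathrm{KL}(P_\gamma,P_0)\leq Cnp^2\min\{\|\gamma\|^2,\pi^2\|\gamma'\|^2\}.\tag{9.13}$$

If $\Delta$ is also observed, the divergence of one observation is $(p/2)E[d^2|\Delta>0]$. Then (9.13) still holds for $p$ bounded away from zero, which justifies Remark 4.

*The two terms.* Fix a smooth $\gamma_0\not\equiv0$ supported in $(0,1)$, and a sufficiently small constant $b>0$. First compare $\gamma=0$ with

$$\gamma(x)=b\min\{1,(np^2\pi^2)^{-1/2}\}\,\gamma_0(4x-1).$$

By (9.12) and (9.13), the minimax squared risk is at least $c\min\{1,(np^2\pi^2)^{-1}\}$.

Next take $J=\max\{8,\lceil(np^2)^{1/(2s+1)}\rceil\}$ and

$$\gamma_\sigma(x)=bJ^{-s}\sum_{j=1}^J\sigma_j\,\gamma_0\big(J(4x-1)-j+1\big),$$

with $\sigma$ in the subset of the cube described above. For small $b$ these functions have Hölder norm at most $B/2$. By (9.12), their targets are pairwise at least $cbJ^{-s}$ apart. By (9.13), their divergences from $P_0$ are at most $Cb^2np^2J^{-2s}\leq Cb^2J$, which is below $(J\log2)/128$ for small $b$.

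The minimax squared risk is therefore at least $cJ^{-2s}\geq c\min\{1,(np^2)^{-2s/(2s+1)}\}$. The larger of the two lower bounds is at least $cR_n^2$. □
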